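\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Minimax Reuse of Bounded Simulation Outputs for\\ Online Quantification of Input Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input model of a simulation is learned from streaming data, old outputs can be reweighted to follow the posterior. We ask how accurate any form of reuse can be. We consider a known dominated Bayesian input model and an unknown simulator with bounded outputs that can be run at any input. Only runs are counted. Squared errors are averaged over the Bayesian law of the data and maximized over simulators. For every model and every schedule of runs, the minimax error for the response surface, among all adaptive and nonlinear procedures, is within a factor $e$ of the value of a convex program over signed linear weights. When all runs precede the data and the horizon is unbounded, this is also the minimax error for the posterior quantile function. Importance sampling with soft-thresholded singular values then attains it within a factor $7$ at every budget $N$, and $N$ times the minimax error converges to the exponential of Sibson's information of order two. For $d$ independent copies of a regular input model, a fixed accuracy takes polynomially many runs in $d$, whereas unbiased or convex weights that ignore the outputs need exponentially many. Finally, with $B\le T$ runs per observation, the minimax error for the posterior mean over stages $T+1,\dots,2T$ has order $1/(T\sqrt B)$ in the worst model.
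\end{abstract}

\section{Introduction}

A simulation model whose input distribution is estimated from data inherits the estimation error. In the Bayesian treatment, this input uncertainty is reported through quantiles of the mean performance $H(\theta)$ under the posterior of the input parameter $\theta$ \citep{xie}. With streaming data the posterior changes at every observation, and there is rarely time for a new nested simulation.

\citet{lz} posed this online problem and proposed Two-Layer Importance Sampling (TLIS). Its outer layer reweights parameter samples from earlier posteriors. Its inner layer, Cross Importance Sampling (CIS), estimates $H(\theta)$ from runs made under other parameters. They treat two scenarios: in Scenario I all runs are made before the data arrive, and in Scenario II a few runs are allowed at each stage. They prove consistency and convergence rates at a fixed stage as the sample sizes grow.

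Likelihood ratios are also the basis of green simulation \citep{fs} and of later work on pooled designs. \citet{fsong} optimize the sampling and pooling of self-normalized estimators, \citet{hfs} combine likelihood ratios with nearest neighbors, and \citet{dbm} adapt a common proposal to several expectations. These works analyze or optimize particular estimators. They leave open how much accuracy a given number of runs can provide at all. This matters because the sample size of importance sampling is typically exponential in a Kullback--Leibler divergence \citep{cd}, and hence in the number of uncertain inputs. That cost could belong to the problem or only to the weights. Sequential designs and nonlinear metamodels might also do far better than any reweighting.

We settle these questions in the minimax sense for bounded simulators. Reweighting is always optimal for the response surface $H$ up to a factor $e$, provided that the weights may be biased and negative. Likelihood ratio weights can be exponentially far from optimal. The lower bound holds at every finite budget and needs no smoothness, compactness or moment condition on the input model.

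The closest theory concerns linear estimators. For fixed Gaussian observations, they are within a constant of minimax for one linear functional \citep{donoho} and for coordinatewise squared loss on a box \citep{dlm}. For general linear images of a box, the bound of \citet{jn} loses a logarithmic factor. \citet{cvv} study a worst-case expected error similar to ours for a given sampling process. They use Grothendieck's inequality to approximate the best estimator that is linear in the observations. In these settings the procedure does not choose its observations adaptively. When it may, the optimal error is known for a single integral \citep{mathe}, but for families of integrals adaptivity can gain a polynomial factor on $L^p$ balls \citep{heinrich}. Our main theorem excludes more than a constant gain for bounded simulators and squared loss. Its proof combines the integration by parts behind the van Trees inequality \citep{gl} with a Gaussian construction like those used to round semidefinite programs \citep{nesterov}.

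In the setting of Section \ref{sec:setting}, our contributions are the following: 1) we characterize the minimax error for the response surface within a factor $e$, for every input model and schedule (Theorem \ref{thm:main}); 2) for Scenario I over an unbounded horizon, we determine the minimax quantile error within a factor $7$ and find its exact asymptotic constant (Theorems \ref{thm:one} and \ref{thm:exact}); 3) for Scenario II with at most $T$ runs per stage, we find the best model-free rate for the posterior mean around stage $T$ (Theorem \ref{thm:two}); 4) for regular product models, we reduce the cost of reuse from exponential to polynomial in the dimension (Theorem \ref{thm:product}).

\section{Problem Setting}\label{sec:setting}

Let $\cX$ and $\Theta$ be standard Borel spaces. The input model is a known, jointly measurable family of densities $p_\theta(x)$ with respect to a measure $\mu$ on $\cX$. Without loss of generality $\mu$ is a probability measure, and we omit $d\mu$ from integrals over $\cX$. The true parameter $\theta^c$ is drawn from a known prior $\pi_0$. Given $\theta^c$, the data $\xi_1,\xi_2,\dots$ are i.i.d.\ with density $p_{\theta^c}$. The posterior after $t$ observations is $\pi_t$. The letter $\pi$ without a subscript is the usual constant.

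A \emph{simulator} is an unknown Markov kernel from $\cX$ to $[-1,1]$. A run at $x$ returns an independent draw $Y$ from this kernel, with mean $h(x)$. Deterministic simulators are included. The response surface is
\[
H(\theta)=\int h\,p_\theta .
\]
Let $Q_t$ be the quantile function of $H(\theta)$ under $\pi_t$, and let $m_t=\int H\,d\pi_t=\int_0^1Q_t$.

A \emph{schedule} is a sequence of nonnegative integers $N_0,N_1,\dots$. At stage $t$, a \emph{procedure} has seen $\xi_1,\dots,\xi_t$. It makes $N_t$ runs and reports an estimate. Each input may depend on the data seen, on all earlier outputs and on a private random seed. The estimate may be any measurable function of this information. Computation other than runs is free.

For an estimate $\hat H_t$ of the surface, let $\hat Q_t$ be its quantile function under $\pi_t$. Computing $\hat Q_t$ takes no further runs. Since the monotone coupling minimizes mean squared distance,
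\begin{equation}\label{eq:contract}
\int_0^1(\hat Q_t-Q_t)^2\le\int(\hat H_t-H)^2\,d\pi_t .
\end{equation}
The left side controls credible intervals. If it is at most $\epsilon^2$, monotonicity gives
\[
Q_t(\alpha-\gamma)-\epsilon/\sqrt\gamma\ \le\ \hat Q_t(\alpha)\ \le\ Q_t(\alpha+\gamma)+\epsilon/\sqrt\gamma,\qquad 0<\gamma<\alpha<1-\gamma .
\]

Fix stage weights $w_t\ge0$ with $\sum_tw_t=1$, and write
\[
\Eb[\,\cdot\,]=\sum_{t\ge0}w_t\,\E\int(\,\cdot\,)\,\pi_t(d\theta).
\]
The \emph{minimax surface risk} is
\[
R=\inf_{\text{procedures}}\ \sup_{\text{simulators}}\ \Eb\big(\hat H_t(\theta)-H(\theta)\big)^2 .
\]
The simulator is fixed before $\theta^c$ and the data are drawn.

In \textbf{Scenario I}, $N_0=N\ge1$ and $N_t=0$ afterwards. We write $R_N$ for $R$ with this schedule and $w_0=1$. The \emph{minimax quantile risk} over a horizon $0\le T\le\infty$ is
\[
\cQ_{N,T}=\inf_{\text{procedures}}\ \sup_{\text{simulators}}\ \sup_{0\le t\le T,\ t<\infty}\ \E\int_0^1(\hat Q_t-Q_t)^2 .
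\]
Here $\hat Q_t$ is arbitrary and need not come from an estimated surface. In \textbf{Scenario II}, $N_0=0$ and $N_t=B$ for $t\ge1$.

\section{Algorithms}

\subsection{Signed Reweighting}

A \emph{reweighting scheme} consists of sampling densities $\nu_t$ and real functions $b_{t,\theta}$ on $\cX$. Both may depend on $\xi_1,\dots,\xi_t$, and neither depends on the outputs. At stage $t$ the scheme draws $N_t$ independent inputs from $\nu_t$. With $q_t=\sum_{s\le t}N_s\nu_s$, it reports
\begin{equation}\label{eq:scheme}
\hat H_t(\theta)=\sum_{j}\frac{b_{t,\theta}(X_j)}{q_t(X_j)}\,Y_j ,
\end{equation}
where the sum is over all runs so far. The choice $b_{t,\theta}=p_\theta$ is the balance heuristic of \citet{vg}. Define
\begin{equation}\label{eq:psi}
\Psi=\inf_{b,\nu}\left\{\sup_{|h|\le1}\Eb\Big(\int(p_\theta-b_{t,\theta})h\Big)^2+\Eb\int\frac{b_{t,\theta}^2}{q_t}\right\},
\end{equation}
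with $0/0=0$ and $c/0=\infty$ for $c>0$. The first term is the worst squared bias, and the second bounds the variance. The objective is jointly convex in $(b,\nu)$ and involves only known quantities.

\subsection{Spectral Importance Sampling}

In Scenario I there is a more explicit choice of weights. Call a probability density $q$ \emph{admissible} if the map $h\mapsto H$ on bounded functions extends to a bounded operator $A_q:L^2(q)\to L^2(\pi_0)$. Its kernel is the likelihood ratio $p_\theta/q$. By Jensen's inequality, the predictive density $\int p_\theta\,d\pi_0$ is always admissible. With $|A_q|=(A_q^*A_q)^{1/2}$ and $\tau\ge0$, put
\begin{equation}\label{eq:S}
S_N(q,\tau)=\tau^2+\frac1N\tr\big(|A_q|-\tau\big)_+^2,\qquad S_N=\inf_{q,\tau}S_N(q,\tau).
\end{equation}
When the trace is finite, the spectrum above $\tau$ consists of singular values $\lambda_j$. We then have $A_qf_j=\lambda_ju_j$ for orthonormal systems $(f_j)$ in $L^2(q)$ and $(u_j)$ in $L^2(\pi_0)$, and the trace is $\sum_j(\lambda_j-\tau)^2$.

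\begin{algo}[Spectral Importance Sampling]\label{alg}\ \\
\textbf{Input:} a budget $N$ and a pair $(q,\tau)$ with $S_N(q,\tau)<\infty$.\\
\textbf{Initialization:} draw $X_1,\dots,X_N$ independently from $q$, run the simulator, and store
\[
\hat H(\theta)=\sum_{\lambda_j>\tau}(\lambda_j-\tau)\,u_j(\theta)\cdot\frac1N\sum_{i=1}^Nf_j(X_i)Y_i .
\]
\textbf{At stage $t$:} update $\pi_t$ and report the quantile function $\hat Q_t$ of $\hat H(\theta)$ under $\pi_t$.
\end{algo}

For $\tau=0$ this is ordinary importance sampling. A positive threshold removes the components of the likelihood ratio that add much variance and carry little signal. The shrinkage is that of the filter of \citet{pinsker}.

\subsection{Other Algorithms}\label{sec:other}

We compare with three kinds of procedures. The first two belong to Scenario I and have the form $\hat H(\theta)=\sum_{j\le N}\omega_j(\theta)Y_j$, where the inputs and weights may be random but do not depend on the outputs.

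\noindent$\bullet$ \textbf{Unbiased weights} satisfy $\E\hat H(\theta)=H(\theta)$ for every simulator. The CIS estimator of \citet{lz} is an example when the $p_\theta$ have a common support.

\noindent$\bullet$ \textbf{Convex weights} are nonnegative and sum to one. Examples are self-normalized likelihood ratios, with or without clipping, and nearest-neighbor averages.

\noindent$\bullet$ The \textbf{moving average} belongs to Scenario II. At stage $t$ it draws $B$ inputs from $\bar p_t=\int p_\theta\,d\pi_t$. It estimates $m_t$ by the unweighted mean of the outputs of the last $K$ stages.

\section{Minimax Analysis}

\subsection{Optimality of Reweighting}

\begin{theorem}\label{thm:main}
For every input model, schedule and choice of stage weights in Section \ref{sec:setting},
\[
\Psi/e\ \le\ R\ \le\ \Psi .
\]
The upper bound is approached by reweighting schemes.
\end{theorem}

Thus output-dependent sampling and nonlinear estimation together improve the worst-case surface risk by at most a factor $e$. The complete proof is in Appendix \ref{app:main}.

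\begin{proof}[Proof Sketch]
Convex duality in \eqref{eq:psi} gives a mixture of sign functions that is difficult for all schemes at once. This mixture can be easy for a general procedure, which may identify the sign function from a few runs. We therefore keep only its correlation kernel. Let $g$ be a centered Gaussian field with that kernel, and let the simulator return signs with mean $\sin g(x)$. Such an output has Fisher information at most one about $g(x)$, and $\E\cos g(x)=e^{-1/2}$ at every input. Given any procedure, we define weights $b$ by correlating its error with the scores of its runs. Bessel's inequality bounds the squared bias and the variance term of these weights, together, by $e$ times the Bayes risk of the procedure.
\end{proof}

\begin{remark}
The constant in the comparison with $\Psi$ cannot be below $2$. For a single input distribution and one run, $\Psi=\min_c\{(1-c)^2+c^2\}=1/2$, while the estimate $Y/2$ has risk at most $1/4$.
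\end{remark}

\begin{remark}\label{rem:det}
Output noise is not essential to the lower bounds. If $\mu$ is atomless, all minimax risks in this paper are unchanged when the simulator is required to be deterministic (Appendix \ref{app:det}). This covers procedures that control the simulator's random numbers, since a uniform seed can be made part of the input.
\end{remark}

\subsection{Quantiles Without New Simulation}

\begin{theorem}\label{thm:one}
In Scenario I, for every input model, every $N\ge1$ and every $1\le T\le\infty$,
\[
S_N/7\le R_N\le S_N\qquad\text{and}\qquad R_N-1/T\le\cQ_{N,T}\le R_N .
\]
In particular, $S_N/7\le\cQ_{N,\infty}\le S_N$. For every simulator, Algorithm \ref{alg} has quantile risk at most $S_N(q,\tau)$ at each stage, and
\begin{equation}\label{eq:ville}
\PP\left(\sup_{t\ge0}\int_0^1(\hat Q_t-Q_t)^2>\frac{S_N(q,\tau)}{\delta}\right)\le\delta,\qquad 0<\delta<1 .
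\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:one}. Formula \eqref{eq:S} tells the experimenter, before any run is made, what accuracy a budget can sustain over the whole data stream. If simulation becomes possible again later, the theorem applies with the current posterior in place of $\pi_0$.

\subsection{Asymptotic Convergence Rates}

Define
\[
a(x)=\Big(\int p_\theta(x)^2\,\pi_0(d\theta)\Big)^{1/2},\qquad\Gamma=\Big(\int a\Big)^2\in[1,\infty].
\]
The number $\log\Gamma$ is the information of order two of \citet{sibson} between the parameter and one input. For short horizons we need some performance measure to nearly determine the input distribution.

\begin{assumption}\label{ass}
For every $\eta>0$ there are a bounded function $h_0$, with response surface $H_0$, and a measurable map $\kappa$ from $\RR$ to densities such that $\int\|p_\theta-\kappa(H_0(\theta))\|_1\,d\pi_0\le\eta$.
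\end{assumption}

This holds for one-parameter exponential families. It also holds for exponential families with compact natural parameter set whose sufficient statistic has a Lebesgue density. Appendix \ref{app:exact} verifies both claims and proves the next theorem.

\begin{theorem}\label{thm:exact}
For every input model, $\lim_{N\to\infty}NR_N=\lim_{N\to\infty}N\cQ_{N,\infty}=\Gamma$. Under Assumption \ref{ass}, $\lim_{N\to\infty}N\cQ_{N,T}=\Gamma$ for every $0\le T\le\infty$. If $\Gamma<\infty$, Algorithm \ref{alg} with $q\propto a$ and $\tau=0$ has risk at most $\Gamma/N$.
\end{theorem}

So the rate $1/N$ can be sustained forever exactly when $\Gamma$ is finite. The case $T=0$ is the batch problem of nested simulation. Under Assumption \ref{ass} and with $\Gamma<\infty$, serving the entire stream has the same asymptotic cost as a single batch analysis.

In Scenario II, about $BT$ runs are available at stage $T$, so full reuse suggests an error of order $1/(BT)$. The next theorem shows that no procedure achieves this in all models.

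\begin{theorem}\label{thm:two}
Let $1\le B\le T$ be integers. In Scenario II,
\[
\frac1{440\,T\sqrt B}\ \le\ \sup_{\text{input models}}\ \inf_{\text{procedures}}\ \sup_{\text{simulators}}\ \frac1T\sum_{t=T+1}^{2T}\E(\hat m_t-m_t)^2\ \le\ \frac4{T\sqrt B}.
\]
The moving average with $K=\lceil T/(2\sqrt B)\rceil$ satisfies the upper bound in every model.
\end{theorem}

The proof is in Appendix \ref{app:two}. The lower bound also applies to the quantile loss, because $m_t=\int_0^1Q_t$. \citet{lz} study the number $K$ of reused stages by experiment. For the posterior mean, Theorem \ref{thm:two} shows that a window of order $t/\sqrt B$ is minimax over models, and that it needs no weights. The model in the lower bound is artificial, and particular models can allow faster rates.

\section{Models with Many Uncertain Inputs}

Fix a one-component input model with predictive density $\bar p$. The operator $A_{\bar p}$ has singular value $1$ on constants. Call the model \emph{regular} if its other singular values $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
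\[
0<\rho:=\lambda_1<1,\qquad\chi:=\sum_{j\ge1}\lambda_j^2<\infty .
\]
These are the maximal correlation and the $\chi^2$-information between parameter and input. Since $\rho>0$, there is a sign function $f$ such that $F(\theta)=\int fp_\theta$ has prior variance $\sigma^2>0$. Also, the value $\Gamma_1$ of $\Gamma$ for this model exceeds $1$.

\begin{theorem}\label{thm:product}
Consider Scenario I for $d$ independent copies of a regular model, with independent priors. For every integer $1\le r\le d$,
\begin{equation}\label{eq:product}
\frac{\sigma^{2r}}{e\,\big(1+N/\binom dr\big)}\ \le\ \cQ_{N,\infty}=R_N\ \le\ \rho^{2r+2}+\frac1N\sum_{j=0}^r\binom dj\chi^j .
\end{equation}
Algorithm \ref{alg} satisfies the upper bound with the predictive density and $\tau=\rho^{r+1}$. In contrast, for the classes of Section \ref{sec:other}, the worst-case surface risk is at least $\Gamma_1^d/N$ with unbiased weights and at least $\sigma^2-\sqrt{32(\log N)/d}$ with convex weights.
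\end{theorem}

The proof is in Appendix \ref{app:product}. For a fixed small $\epsilon$ and $d\to\infty$, the number of runs needed for risk $\epsilon^2$ is $d^{\Theta(\log(1/\epsilon))}$. Both comparison classes need $e^{\Omega(d)}$ runs. Here Algorithm \ref{alg} keeps only interactions of order at most $r$, as in the low-degree algorithm of \citet{lmn}.

As an example, take a system of $d=100$ components that fail independently, with uniform priors on their failure probabilities. The singular values are $3^{-j/2}$ with multiplicity $\binom{100}j$, and $\Gamma_1=4/3$. With $\tau=0.09$ the trace in \eqref{eq:S} is below $3800$, so $10^6$ runs guarantee a risk below $0.012$ at every stage. Unbiased weights need more than $2\times10^{14}$ runs for the same worst-case surface risk.

\section{Conclusions}

For bounded simulators, the best possible reuse of outputs for the response surface is described, within a factor $e$, by a convex program over signed weights. When no simulation is allowed after the data start, this also determines the cost of reporting posterior quantiles indefinitely. Two limitations remain. We do not characterize the finite-budget quantile risk for short horizons or for Scenario II, where estimating quantiles can be easier than estimating the surface. We also count only runs, and give no efficient method for solving \eqref{eq:psi} or \eqref{eq:S} in a general model.

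\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two conventions in all appendices. In lower bounds for general procedures, estimates are clipped to $[-1,1]$, which cannot increase the loss. Also, $\cP=\{C_1,\dots,C_n\}$ denotes a finite partition of $\cX$ into cells of positive measure, and $p^\cP$ denotes the cellwise $\mu$-average of a density $p$. To \emph{refine} $\cP$ is to follow a nested sequence of partitions that generates the $\sigma$-field up to null sets. By martingale convergence, $p^\cP\to p$ almost everywhere and in $L^1$.

\subsection{A Score Identity}

\begin{lemma}\label{lem:score}
Let $g_0:\cX\to\RR$ and $\phi:\cX\to\RR^D$ be bounded and measurable. Let $Z\sim N(0,I_D)$ and $g(x)=g_0(x)+\langle\phi(x),Z\rangle$. Given $Z$, let the simulator return $\pm1$ with mean $\sin g(x)$. Fix the data, and let a procedure make finitely many runs $(X_j,Y_j)_{j\le M}$. Put
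\[
\zeta_j=\frac{Y_j\cos g(X_j)}{1+Y_j\sin g(X_j)} .
\]
\begin{itemize}
\item[(a)] Given $Z$, the seed and the earlier runs, $\zeta_j$ has mean zero and second moment at most one.
\item[(b)] For every bounded function $U$ of the seed and the runs, and every bounded Lipschitz $\psi:\RR^D\to\RR$,
\[
\E\Big[(U-\psi(Z))\Big(\sum_j\zeta_j\phi(X_j)-Z\Big)\Big]=\E\nabla\psi(Z).
\]
\item[(c)] If $g_0=0$, $|\phi(x)|=1$ for all $x$, and $\psi(z)=\int p\sin\langle\phi,z\rangle$ for a density $p$, then $\E\nabla\psi(Z)=e^{-1/2}\int p\,\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $s=\sin g(X_j)$ and $c=\cos g(X_j)$. If $c=0$, then $\zeta_j=0$ almost surely. Otherwise $\zeta_j=\pm c/(1\pm s)$ with probabilities $(1\pm s)/2$. Its mean is $0$ and its second moment is $c^2/(1-s^2)=1$.

(b) Fix the seed. An output sequence $y\in\{\pm1\}^M$ then determines the inputs $x_j$ and the value $U_y$. Given $Z=z$, it has probability $L_y(z)=\prod_j(1+y_j\sin g(x_j))/2$. Let $\varphi$ be the standard normal density on $\RR^D$. Integration by parts gives
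\[
\int(U_y-\psi)\,\nabla(L_y\varphi)\,dz=\int(\nabla\psi)\,L_y\varphi\,dz .
\]
Where $L_y>0$, we have $\nabla(L_y\varphi)=L_y\varphi\cdot(\sum_j\zeta_j\phi(x_j)-z)$. Where $L_y=0$, the gradient vanishes because $L_y$ is smooth and nonnegative. Sum over $y$ and average over the seed.

(c) Each $\langle\phi(x),Z\rangle$ is standard normal, so its cosine has mean $e^{-1/2}$.
\end{proof}

\subsection{Upper Bound}

Given the data, the runs of a scheme are independent. If the second term of \eqref{eq:psi} is finite, the estimate \eqref{eq:scheme} has conditional mean $\int b_{t,\theta}h$. Its conditional variance is at most
\[
\sum_{s\le t}N_s\int\frac{b_{t,\theta}^2}{q_t^2}\,\nu_s=\int\frac{b_{t,\theta}^2}{q_t}.
\]
Adding the squared bias and applying $\Eb$ gives $R\le\Psi$.

\subsection{Lower Bound}

\emph{Step 1: reduction to cells.} Fix $\cP$ and consider schemes for which $b_{t,\theta}$ and $\nu_t$ are constant on cells. Write $p_i,b_i,q_i$ for the integrals of $p_\theta,b_{t,\theta},q_t$ over $C_i$. For $v\in\{\pm1\}^n$ define
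\[
J_v(b,\nu)=\Eb\Big[\Big(\sum_iv_i(p_i-b_i)\Big)^2+\sum_i\frac{b_i^2}{q_i}\Big],\qquad\Psi_\cP=\inf_{b,\nu}\max_vJ_v(b,\nu).
\]
If $|h|\le1$ has cell averages $h_i$, then
\[
\int(p_\theta-b_{t,\theta})h=\sum_i(p_i-b_i)h_i+\int(p_\theta-p_\theta^\cP)h .
\]
A convex function on $[-1,1]^n$ is maximized at a vertex. The triangle inequality therefore gives
\[
\sqrt\Psi\le\sqrt{\Psi_\cP}+\big(\Eb\|p_\theta-p_\theta^\cP\|_1^2\big)^{1/2}.
\]
The last term tends to zero under refinement, by dominated convergence. It suffices to prove $\Psi_\cP\le eR$.

\emph{Step 2: one difficult kernel.} Each $J_v$ is convex in $(b,\nu)$. Hence the vectors in $\RR^{2^n}$ that dominate $(J_v(b,\nu))_v$ for some scheme form a nonempty convex set. This set is disjoint from the open convex set of vectors whose coordinates are all below $\Psi_\cP$. Separating the two gives a probability vector $(\alpha_v)$ with $\sum_v\alpha_vJ_v\ge\Psi_\cP$ for every scheme. Define the unit vectors $\phi_i=(\sqrt{\alpha_v}\,v_i)_v$. Then
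\begin{equation}\label{eq:dual}
\Eb\Big[\Big|\sum_i(p_i-b_i)\phi_i\Big|^2+\sum_i\frac{b_i^2}{q_i}\Big]\ge\Psi_\cP\qquad\text{for every cellwise scheme.}
\end{equation}

\emph{Step 3: from a procedure to a scheme.} Take any procedure. Run it on the random simulator of Lemma \ref{lem:score}, with $g_0=0$, with $\phi=\phi_i$ on $C_i$, and with $Z$ independent of the data. Let $\E'$ denote expectation over $Z$, the seed and the outputs, with the data held fixed.

For $N_s>0$, let $\nu_s$ give $C_i$ the $\E'$-expected fraction of the stage-$s$ runs that fall in $C_i$. This depends only on $\xi_1,\dots,\xi_s$. At stage $t$, the resulting $q_i$ is the expected number of runs made so far in $C_i$.

Fix $t$ and $\theta$. Let $\Delta=\hat H_t(\theta)-H(\theta)$, and let $V_i$ be the sum of the $\zeta_j$ over the runs made so far in $C_i$. Define
\[
b_i=\sqrt e\ \E'[\Delta V_i].
\]
This is a measurable function of $(t,\theta,\xi_1,\dots,\xi_t)$ that vanishes when $q_i=0$. So $(b,\nu)$ is a cellwise scheme. Parts (b) and (c) of Lemma \ref{lem:score} give $\sum_i\E'[\Delta V_i]\phi_i-\E'[\Delta Z]=e^{-1/2}\sum_ip_i\phi_i$, that is,
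\[
\sum_i(p_i-b_i)\phi_i=-\sqrt e\ \E'[\Delta Z].
\]
By part (a), and because the cells are disjoint, the coordinates of $Z$ and the variables $V_1,\dots,V_n$ are mutually orthogonal. Moreover $\E'V_i^2\le q_i$. Bessel's inequality yields
\[
e\,\E'\Delta^2\ \ge\ e\,\big|\E'[\Delta Z]\big|^2+e\sum_i\frac{(\E'[\Delta V_i])^2}{q_i}\ =\ \Big|\sum_i(p_i-b_i)\phi_i\Big|^2+\sum_i\frac{b_i^2}{q_i}.
\]
Apply $\Eb$ and use \eqref{eq:dual}. The risk of the procedure, averaged over $Z$, is at least $\Psi_\cP/e$. So is its worst-case risk. \qed

\subsection{Deterministic Simulators}\label{app:det}

We prove Remark \ref{rem:det}. A procedure designed for deterministic simulators can be used on a noisy one as follows. When it first asks for an input in a cell $C$ of $\cP$, make one run at a point drawn from $\mu(\cdot\mid C)$. Round the output randomly to a sign with the same mean, and return that sign for all requests in $C$.

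The procedure now faces a random deterministic function $\tilde h$. Its values on different cells are independent, and their means are the cell averages of $h$. For every density $p$,
\[
\E\Big(\int p(\tilde h-h)\Big)^2\le\|p-p^\cP\|_1^2+\max_{C\in\cP}\int_Cp .
\]
If $\mu$ is atomless, we can refine so that $\max_C\mu(C)\to0$. The bound then tends to zero, does not depend on $h$, and is at most $5$. By dominated convergence, \eqref{eq:contract} and the triangle inequality, each noisy minimax risk is at most its deterministic counterpart. The reverse inequality is immediate. \qed

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\emph{Upper bounds.} In Algorithm \ref{alg}, $\E\hat H$ is obtained by applying to $h$ the operator $A_q$ with its spectrum soft-thresholded at $\tau$. This operator differs from $A_q$ by at most $\tau$ in norm, and $\|h\|_{L^2(q)}\le1$. So the integrated squared bias is at most $\tau^2$. Each sample mean in the algorithm has variance at most $1/N$, and the $u_j$ are orthonormal. The surface risk is therefore at most $S_N(q,\tau)$, and $R_N\le S_N$.

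In Scenario I the runs are independent of $(\theta^c,\xi_1,\xi_2,\dots)$. For any $\hat H$ of finite risk built from them, the process $\int(\hat H-H)^2d\pi_t$ is thus a nonnegative martingale. Its mean is the surface risk. By \eqref{eq:contract}, the quantile risk at each stage is at most this mean, so $\cQ_{N,T}\le R_N$ for all $0\le T\le\infty$. The maximal inequality for nonnegative martingales gives \eqref{eq:ville}.

\emph{From quantiles to the surface.} The posterior mean estimates $H(\theta^c)$ at least as well as the average of $h(\xi_1),\dots,h(\xi_t)$. Hence
\begin{equation}\label{eq:v}
v_t:=\E(H(\theta^c)-m_t)^2\le1/t .
\end{equation}
Let $T<\infty$. Given a quantile procedure, put $\hat m=\int_0^1\hat Q_T$. The variable $H(\theta^c)-m_T$ has mean zero given the seed, the runs and $\xi_1,\dots,\xi_T$. Therefore
\[
\E(\hat m-H(\theta^c))^2=\E(\hat m-m_T)^2+v_T\le\E\int_0^1(\hat Q_T-Q_T)^2+\frac1T .
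\]
Let $\hat H(\theta)$ be the average of $\hat m$ over data drawn from $p_\theta$, with the seed and the runs fixed. It requires no further runs. By Jensen's inequality, its surface risk is at most the left side. This proves $R_N\le\cQ_{N,T}+1/T$. The case $T=\infty$ follows because $\cQ_{N,T}$ increases with $T$.

\emph{The spectral lower bound.} We use the little Grothendieck theorem in its change-of-density form \citep{maurey,pisier}:

\begin{quote}
If $L$ is a bounded operator from a real Hilbert space to $L^1(\mu)$, there is a probability density $f$ such that $\int(Lu)^2/f\le(\pi/2)\|L\|^2\|u\|^2$ for all $u$.
\end{quote}

Take a scheme $(b,\nu)$ for $N_0=N$ and $w_0=1$ with finite objective $\beta^2+V/N$. Here $\beta^2$ is the bias term and $V=\iint(b_\theta^2/\nu)\,d\pi_0$. Since $\|b_\theta\|_1^2\le\int b_\theta^2/\nu$, the formula $Lu=\int u(\theta)(p_\theta-b_\theta)\,d\pi_0$ defines an operator from $L^2(\pi_0)$ to $L^1(\mu)$. By duality its norm is $\beta$.

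Let $f$ be the density from the quoted theorem, and put
\[
c=1+\pi/2,\qquad q=\frac{(\pi/2)f+\nu}{c}.
\]
Then $\int(Lu)^2/q\le c\beta^2\|u\|^2$. By duality, $h\mapsto\int(p_\theta-b_\theta)h$ has norm at most $\tau:=\sqrt c\,\beta$ from $L^2(q)$ to $L^2(\pi_0)$. Between the same spaces, the operator $A':h\mapsto\int b_\theta h$ has squared Hilbert--Schmidt norm $\iint(b_\theta^2/q)\,d\pi_0\le cV$.

The sum of these two operators is $A_q$, so $q$ is admissible. By the min--max principle, the approximation numbers satisfy $s_j(A_q)\le\tau+s_j(A')$. Hence $\tr(|A_q|-\tau)_+^2\le cV$, and $S_N(q,\tau)\le c(\beta^2+V/N)$. Taking the infimum and applying Theorem \ref{thm:main},
\[
S_N\le c\,\Psi\le e(1+\pi/2)R_N\le7R_N .\qquad\qed
\]

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\emph{Upper bound.} If $\Gamma<\infty$, take $q=a/\sqrt\Gamma$. The squared Hilbert--Schmidt norm of $A_q$ is $\int a^2/q=\Gamma$. So $\cQ_{N,0}\le\cQ_{N,T}\le R_N\le\Gamma/N$. It remains to bound $R_N$ and $\cQ_{N,0}$ from below.

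\emph{A local bound.} Fix $\cP$, put $P_i(\theta)=\int_{C_i}p_\theta$, and let $\|\cdot\|$ be the norm of $L^2(\pi_0)$. We have $\sum_i\|P_i\|=\int(\int(p_\theta^\cP)^2d\pi_0)^{1/2}$. Two applications of Fatou's lemma show that, under refinement,
\begin{equation}\label{eq:fatou}
\liminf\sum_i\|P_i\|\ge\sqrt\Gamma .
\end{equation}

For $z\in\RR^n$, let $H^z$ be the response surface of the function equal to $\sin(g_0+z_i)$ on $C_i$. Apply Lemma \ref{lem:score} with $\phi=\delta e_i$ on $C_i$, where $\delta>0$ and $e_i$ is the $i$th coordinate vector. Let $n_i$ be the expected number of runs in $C_i$. The coordinates of $\sum_j\zeta_j\phi(X_j)-Z$ are orthogonal, with second moments at most $1+\delta^2n_i$. For bounded Lipschitz $\psi$, Bessel's inequality gives
\[
\E(U-\psi(\delta Z))^2\ge\sum_i\frac{(\E\,\partial_i\psi(\delta Z))^2}{n_i+\delta^{-2}} .
\]
Sum or integrate this over a family $(U_\ell,\psi_\ell)$, and use $\sum_in_i=N$ with the Cauchy--Schwarz inequality:
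\begin{equation}\label{eq:local}
\sum_\ell\E(U_\ell-\psi_\ell(\delta Z))^2\ge\frac{(\sum_id_i(\delta))^2}{N+n\delta^{-2}},\qquad d_i(\delta)^2=\sum_\ell(\E\,\partial_i\psi_\ell(\delta Z))^2 .
\end{equation}
The numbers $d_i(\delta)$ depend neither on $N$ nor on the procedure.

\emph{The surface.} Take $g_0=0$ and $\psi_\theta(z)=H^z(\theta)$, integrated against $\pi_0$. Then $d_i(\delta)=e^{-\delta^2/2}\|P_i\|$. Let $N\to\infty$, then let $\delta\to0$, and then refine $\cP$. By \eqref{eq:fatou} and \eqref{eq:local}, $\liminf NR_N\ge\Gamma$. Theorem \ref{thm:one} gives the same limit for $\cQ_{N,\infty}$.

\emph{The quantile function at stage $0$.} Fix $\eta\in(0,1)$ and take $h_0$ from Assumption \ref{ass}. After rescaling $h_0$ and $\kappa$, we may assume $|h_0|\le\eta$. Put $g_0=\arcsin h_0$, so that $H^0=H_0$. The derivative of $H^z$ in $z_i$ at zero is
\[
\tilde P_i(\theta)=\int_{C_i}p_\theta\cos g_0\ \ge\ \sqrt{1-\eta^2}\,P_i(\theta).
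\]

Choose $-2=c_0<\dots<c_k=2$, none of which is an atom of the law of $H_0$. Let $\alpha_\ell=\pi_0(H_0<c_\ell)$, and let $\mathcal B$ be the $\sigma$-field generated by the sets $\{H_0<c_\ell\}$. Let $Q^z$ be the quantile function of $H^z$, and put $L_\ell(z)=\int_0^{\alpha_\ell}Q^z$.

The number $L_\ell(z)$ is the minimum of $\int\omega H^z\,d\pi_0$ over $0\le\omega\le1$ with $\int\omega\,d\pi_0=\alpha_\ell$. So $L_\ell$ is bounded and Lipschitz, and
\[
c_\ell\alpha_\ell-\int(c_\ell-H^z)_+\,d\pi_0\ \le\ L_\ell(z)\ \le\ \int_{\{H_0<c_\ell\}}H^z\,d\pi_0 .
\]
The two bounds agree at $z=0$. As $c_\ell$ is not an atom, dominated convergence shows that both are differentiable there with the same gradient. Hence $L_\ell$ is differentiable at zero, with $\partial_iL_\ell(0)=\int_{\{H_0<c_\ell\}}\tilde P_i\,d\pi_0$. Gaussian integration by parts now gives
\[
\E\nabla L_\ell(\delta Z)=\E\Big[Z\,\frac{L_\ell(\delta Z)-L_\ell(0)}\delta\Big]\longrightarrow\nabla L_\ell(0)\qquad(\delta\to0).
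\]

For each $\ell$ with $\alpha_\ell>\alpha_{\ell-1}$, let $\psi_\ell=(L_\ell-L_{\ell-1})/\sqrt{\alpha_\ell-\alpha_{\ell-1}}$. These are the coefficients of $Q^z$ in an orthonormal system of step functions in $L^2(0,1)$. Let $U_\ell$ be the corresponding coefficients of $\hat Q_0$. The left side of \eqref{eq:local} is then at most the worst-case quantile risk, and
\[
\lim_{\delta\to0}d_i(\delta)=\big\|\E_{\pi_0}[\tilde P_i\mid\mathcal B]\big\|\ge\sqrt{1-\eta^2}\,\big\|\E_{\pi_0}[P_i\mid\mathcal B]\big\| .
\]
Let the thresholds become dense along nested sets. The last norm tends to $\|\E_{\pi_0}[P_i\mid H_0]\|$. By Assumption \ref{ass}, $P_i$ is within $\sqrt\eta$ in $L^2(\pi_0)$ of a function of $H_0$, so this limit is at least $\|P_i\|-\sqrt\eta$. Therefore
\[
\liminf_{N\to\infty}N\cQ_{N,0}\ge(1-\eta^2)\Big(\sum_i(\|P_i\|-\sqrt\eta)_+\Big)^2 .
\]
Let $\eta\to0$ and apply \eqref{eq:fatou}. \qed

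\medskip
\emph{Verification of Assumption \ref{ass}.} In a nondegenerate one-parameter exponential family, let $h_0$ be a bounded, strictly increasing function of the sufficient statistic. Then $H_0$ is strictly increasing in the natural parameter, so it determines $p_\theta$.

For the second class, suppose $u$ is bounded and $\int u(\theta)p_\theta\,d\pi_0=0$ almost everywhere. Then the Laplace transform of a compactly supported signed measure vanishes on a set of positive Lebesgue measure. It is real analytic, so it vanishes identically, and $u=0$ almost surely. By the Hahn--Banach theorem, the response surfaces of bounded functions are dense in $L^1(\pi_0)$.

By separability of $L^1(\mu)$, there are densities $\kappa_1,\dots,\kappa_k$ and an integer label $\ell(\theta)$ with $\int\|p_\theta-\kappa_{\ell(\theta)}\|_1d\pi_0\le\eta/2$. Choose $H_0$ within $\eta/8$ of $\ell$ in $L^1(\pi_0)$. Rounding $H_0$ recovers $\ell$ except with probability at most $\eta/4$. The total error is at most $\eta$.

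\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $K=\lceil T/(2\sqrt B)\rceil$. Since $1\le B\le T$, we have $K\le T/\sqrt B$ and $T-K+1\ge T/2$.

\emph{Upper bound.} Given the data, the moving average has mean $K^{-1}\sum_{j<K}m_{t-j}$ and variance at most $1/(BK)$. Since $m_t$ is a martingale, $\E(m_t-m_{t-j})^2=v_{t-j}-v_t$, with $v_t$ as in \eqref{eq:v}. The expected squared bias is therefore at most $v_{t-K+1}-v_t$. Its sum over $T<t\le2T$ telescopes to at most $(K-1)v_{T-K+2}\le2K/T$. The average risk is at most
\[
\frac1{BK}+\frac{2K}{T^2}\le\frac4{T\sqrt B}.
\]

\emph{The difficult model.} We use the secret sharing scheme of \citet{shamir}, so that each observation reveals a new block of the parameter. Let $n=4T$, and identify the field $\mathbb F$ of order $2^n$ with $\{\pm1\}^n$ by any bijection. The parameter consists of independent uniform polynomials $P_j$ over $\mathbb F$ of degree less than $j$, for $T<j\le2T$. Write $P_j(0)=(\theta_{j,1},\dots,\theta_{j,n})$. An observation is
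\[
\big(i,\ (\theta_{j,i})_j,\ y,\ (P_j(y))_j\big),
\]
where $i\in\{1,\dots,n\}$ and $y\in\mathbb F\setminus\{0\}$ are independent and uniform. The input space is the finite set of all tuples $x=(i,(x_j)_j,y,(y_j)_j)$ of this format.

Let $\phi(x)$ have coordinates $x_j/\sqrt T$ at the positions $(j,i)$, for $T<j\le2T$, and zero elsewhere. This is a unit vector. Use the simulator of Lemma \ref{lem:score} with $g_0=0$.

\emph{Lower bound.} Condition on the labels $(i,y)$ of the first $2T$ observations. Suppose their $y$-values are distinct, which has probability at least $1-\binom{2T}2/(2^{4T}-1)\ge1/2$. Choose a set $I$ of $2T$ indices that do not occur among their $i$-values.

Fix $T+K\le t\le2T$. Let $u$ have coordinates $\theta_{j,i}$ for $t-K<j\le t$ and $i\in I$, and zero elsewhere. Then $|u|^2=2TK$. Any $j$ values of $P_j$ at distinct nonzero points determine it, while fewer than $j$ are independent of $P_j(0)$. So $u$ is determined by the data at stage $t$ and the labels. Its nonzero coordinates are independent uniform signs given the data at stage $t-K$ and the labels.

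Since the blocks $j\le t$ are known at stage $t$, the $(j,i)$ coordinate of $\int\bar p_t\phi$ is $\theta_{j,i}/(n\sqrt T)$ for these $j$. Hence $\langle u,\int\bar p_t\phi\rangle=K/(2\sqrt T)$. Put $W=\sum_k\zeta_k\langle\phi(X_k),u\rangle-\langle Z,u\rangle$, where the sum is over the runs through stage $t$. Applying Lemma \ref{lem:score} with the data fixed and then averaging,
\[
\E[(\hat m_t-m_t)W]=\frac{K}{2\sqrt{eT}} .
\]

Each of the $BK$ runs after stage $t-K$ has $\langle\phi(X_k),u\rangle^2\le K^2/T$. Each of the at most $2BT$ earlier runs is independent of $u$, so it has $\E\langle\phi(X_k),u\rangle^2\le K/T$. By Lemma \ref{lem:score}(a), and since $BK^2\le T^2$ and $B\le T$,
\[
\E W^2\le2TK+BK^3/T+2BK\le5TK .
\]
The Cauchy--Schwarz inequality gives $\E(\hat m_t-m_t)^2\ge K/(20eT^2)\ge1/(40eT\sqrt B)$.

This holds for at least half of the stages, conditionally on labels of total probability at least $1/2$. The law of the simulator is the same for all stages and labels. So the time-averaged Bayes risk is at least $1/(160eT\sqrt B)$, and $160e<440$. \qed

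\section{Proof of Theorem \ref{thm:product}}\label{app:product}

\emph{Upper bound.} For the product predictive density, $A_q$ is the $d$-fold tensor power of $A_{\bar p}$. Its singular values are products of one-component singular values. A product exceeding $\rho^{r+1}$ has at most $r$ nonconstant factors. The squares of all products with at most $r$ such factors sum to $\sum_{j\le r}\binom dj\chi^j$. Now apply Theorem \ref{thm:one}.

\emph{Lower bound for all procedures.} Let $D=\binom dr$, and index coordinates by the $r$-element subsets $J$ of $\{1,\dots,d\}$. Apply Lemma \ref{lem:score} with $g_0=0$ and $\phi_J(x)=D^{-1/2}\prod_{i\in J}f(x_i)$. The vector $y(\theta)=\int p_\theta\phi$ has coordinates $D^{-1/2}\prod_{i\in J}F(\theta_i)$.

The vector $\sum_j\zeta_j\phi(X_j)-Z$ has second moment matrix at most $I_D+G$, where $G=\E\sum_j\phi(X_j)\phi(X_j)^\top$ has trace $N$ and does not depend on $\theta$. Take the inner product of the identity in Lemma \ref{lem:score}(b) with $(I_D+G)^{-1}y(\theta)$. The Cauchy--Schwarz inequality gives
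\[
\E(\hat H(\theta)-H(\theta))^2\ge e^{-1}\,y(\theta)^\top(I_D+G)^{-1}y(\theta).
\]
Let $\bar F$ be the prior mean of $F$. The products $\prod_{i\in J}(F(\theta_i)-\bar F)$ have squared norm $\sigma^{2r}$. They are orthogonal to one another and to all functions of fewer than $r$ coordinates. Hence $\int yy^\top d\pi_0\succeq(\sigma^{2r}/D)I_D$. Since $\tr(I_D+G)^{-1}\ge D^2/(D+N)$, the lower bound in \eqref{eq:product} follows.

\emph{Unbiased weights.} Let the outputs be independent fair signs. The surface risk is then $\int\E\sum_j\omega_j(\theta)^2\,d\pi_0$. Fix $\cP$, and let $n_i$ be the expected number of inputs in $C_i$. Unbiasedness for $h=1_{C_i}$ and the Cauchy--Schwarz inequality give
\[
P_i(\theta)^2\le n_i\,\E\sum_j\omega_j(\theta)^2\,1_{C_i}(X_j).
\]
So the risk is at least $\sum_i\|P_i\|^2/n_i\ge(\sum_i\|P_i\|)^2/N$. By \eqref{eq:fatou}, it is at least $\Gamma/N$. In the product model $a$ factorizes, so $\Gamma=\Gamma_1^d$.

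\emph{Convex weights.} Consider the $d$ deterministic simulators $h(x)=f(x_i)$. Put $V=(F(\theta_i)-\bar F)_{i\le d}$ and $z_j=(f(X_{j,i})-\bar F)_{i\le d}$, with $\theta\sim\pi_0$ independent of the inputs. The average of their $d$ surface risks is
\[
\frac1d\,\E\Big|\sum_j\omega_j(\theta)z_j-V\Big|^2\ \ge\ \sigma^2-\frac2d\,\E\max_{j\le N}\langle z_j,V\rangle .
\]
The coordinates of $V$ are independent, centered, and lie in an interval of length $2$. Also $|z_j|^2\le4d$. By Hoeffding's lemma, given the inputs, each $\langle z_j,V\rangle$ is sub-Gaussian with variance proxy $4d$. The expected maximum is thus at most $\sqrt{8d\log N}$, which proves the last claim. \qed

\end{document}
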